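# Approximations of Deep Learning by the Fewest Active Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang's ReLU network for a decision tree is wide, but it is designed so that a data point of $\mathbb R^n$ activates at most $n$ units in each layer. This paper asks how few active units per layer are enough for uniform approximation, when the bound must hold at every point of $[0,1]^n$. For real-valued continuous functions the answer is exactly $n$. This is one less than the minimum width, and it is attained with total width $n+3$. For maps into $\mathbb R^m$, $n+1$ active units suffice for every $m$ and are necessary when $m>n$. Finally, with $k\ge 5n$ active units per layer, the best error for Lipschitz functions decays geometrically in the depth, with a ratio of order $n/k$.

## 1 Introduction

Huang [1] interprets certain ReLU networks as decision trees. Each node of the tree receives a group of $n$ units, which transmits the data of that node affinely and outputs zero on the remaining data. A layer may contain many groups, but a data point should activate only one. Huang also remarks that fewer than $n$ units may lose information.

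This economy is arranged only for finite data sets. On a continuous domain, as in the Haar wavelet construction of [1], neighbouring regions overlap and several groups are active together. So it is natural to ask: *can a network approximate every continuous function on the cube while no input activates more than $n$ units of any layer?*

Earlier results near this question are mainly of three kinds.

The first kind concerns width. Hanin and Sellke [2] proved that the minimum width for real-valued functions is $n+1$ (see also [3]), and that $n+m$ suffices for $m$ outputs. Width $n+m$ is necessary for $(n,m)=(1,2)$ [4], for $(2,2)$ [5], and whenever $m\le n\in\{2,3,4,7,8\}$ [6]. A leaky ReLU consists of two ReLUs of which at most one is active. Hence [2] and the leaky ReLU theorem of [5] show that $\min\{n+m,\max(2n+1,m)\}$ active units per layer suffice.

The second kind counts active units on Boolean inputs. It includes the energy complexity of threshold circuits [7, 8], where decision trees also serve as a tool, and the learning theory of Awasthi et al. [9]. The latter authors comment that sparsity on the whole domain appears harder to obtain for continuous inputs.

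The third kind obtains sparsity from a separate, discontinuous routing function, as in Baykal et al. [10].

To our knowledge, the least number of active units for uniform approximation has not been determined. We give a basic construction that moves a dividing surface through the input space without activating an additional unit (Section 3). It shows that the least number is exactly $n$ (Section 4). Any number of outputs costs at most one more active unit, and more than $n$ outputs cost exactly one more (Section 5). For $2\le m\le n$ we do not decide between $n$ and $n+1$. The last result describes how active units can be traded for depth (Section 6).

## 2 Preliminaries

### 2.1 Active units

**Notation.** Let $K=[0,1]^n$ and $a_+=\max(a,0)$, and let $|\cdot|$ be the Euclidean norm. A network of depth $L\ge1$ is a map
$$h_0=x,\qquad h_l=(W_lh_{l-1}+b_l)_+\quad(1\le l\le L),\qquad F(x)=W_{L+1}h_L+b_{L+1}.$$
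Its width is the largest size of a hidden layer $h_l$. A unit is *active* at $x$ if its output is positive. The network is *$k$-active* if, for every $x\in K$, each hidden layer has at most $k$ active units.

We write $k_{\min}(n,m)$ for the least $k$ such that $k$-active networks are uniformly dense in $C(K,\mathbb R^m)$.

**Note 1.** There are no skip connections, routers or top-$k$ operations. Width, depth and weights are unrestricted unless a bound is stated.

**Note 2.** A quantity is *available* in a layer if it is a fixed affine function of that layer's outputs. Its positive part can then be a unit of the next layer.

### 2.2 Loss of information below $n$ active units

A layer of width less than $n$ is constant along some direction. A wide layer with few active units need not have such a direction, so the remark in [1] needs a separate argument here.

**Theorem 1.** *Suppose that the first hidden layer has at most $n-1$ active units at each point of $K$. Then every $x_0\in K$ has the same network output as some point of $\partial K$. In particular, $k_{\min}(n,m)\ge n$.*

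*Proof.* Let the units be $a_i(x)_+$, with $a_i$ affine. The points of $K$ having the same first-layer output as $x_0$ form a nonempty polytope. It is defined by $a_i(x)=a_i(x_0)$ for the units active at $x_0$, and by $a_i(x)\le0$ for the others.

Take a vertex $v$ of this polytope, and suppose that it is interior to $K$. The gradients of the constraints that are tight at $v$ then span $\mathbb R^n$, and each of these constraints has $a_i(v)\ge0$. Choose $n$ of them with independent gradients, and move slightly from $v$ in a direction along which all $n$ increase. This activates $n$ units, a contradiction. So $v\in\partial K$.

The function $\operatorname{dist}(x,\partial K)$ is $1/2$ at the centre of $K$ and $0$ on $\partial K$. Its approximation error is therefore at least $1/4$. ∎

## 3 Moving a dividing surface through layers

In [1], a layer keeps one side of a cut and sends the other side to zero. We shall keep information on both sides. Ahead of the cut we store the distance to it. Behind the cut we store the function value, *measured from the value at the cut*. Both quantities vanish on the cut, so they can share one active unit.

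### 3.1 The one-dimensional case

For a continuous function $g$, define the *state* of a point $t$ at the cut $s$ by
$$(P,N,R)=\begin{cases}\big((g(t)-g(s))_+,\ (g(s)-g(t))_+,\ 0\big),&t\le s,\\ (0,\ 0,\ t-s),&t\ge s.\end{cases}\tag{1}$$
At most one entry is positive.

**Lemma 1.** *Let $d\ge0$, and let $g$ have slope $c\ge0$ on $[s,s+d]$. Then the state at the cut $s+d$ is*
$$P'=(P-cd)_+,\qquad N'=(N-P+cd-cR)_+,\qquad R'=(R-d)_+.\tag{2}$$
*For $c<0$, the same holds with $c$ replaced by $-c$ and the letters $P,N$ exchanged.*

*Proof.* Let $c\ge0$. There are three cases.

- If $t\le s$, then $R=0$ and $w=g(t)-g(s)=P-N$. Formula (2) gives $((w-cd)_+,(cd-w)_+,0)$. This is correct because $g(t)-g(s+d)=w-cd$.
- If $s\le t\le s+d$, then $P=N=0$ and $R\le d$. Formula (2) gives $(0,c(d-R),0)$, and $c(d-R)=g(s+d)-g(t)$.
- If $t\ge s+d$, formula (2) gives $(0,0,t-s-d)$.

For $c<0$, apply this to $-g$. ∎

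**Corollary 1.** *Every continuous piecewise linear function $g$ on a compact interval is computed exactly by a network of width $3$ with at most one active unit per layer.*

*Proof.* Start with the cut at the left endpoint $s_0$, where the state is $(0,0,t-s_0)$. Apply (2) once for each piece. When the cut reaches the right endpoint $s$, output $P-N+g(s)$. ∎

### 3.2 The $n$-dimensional case

Write $x=(u,t)$ with $u\in U=[0,1]^{n-1}$. The cut will now move by an amount that depends on $u$. Carrying $u$ takes $n-1$ active units and the state takes one, so this amount must be computed without a further active unit.

**Lemma 2.** *Let $a_1,\dots,a_J$ be affine functions of $u$, and let $c_1,\dots,c_J$ be real numbers. Let $g_u$ be the continuous piecewise linear function that starts from $g_u(-1)=0$ and whose $j$th piece has length $a_j(u)_+$ and slope $c_j$. Suppose that, for every $u\in U$, the last piece ends at height $0$ and at a point not less than $1$. Then $(u,t)\mapsto g_u(t)$ is computed on $K$ by an $n$-active network of width at most $n+3$.*

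*Proof.* Put $s_j(u)=-1+\sum_{i\le j}a_i(u)_+$. For $1\le j\le J$, layer $j$ will contain the state (1) of $t$ for $g_u$ at the cut $s_{j-1}(u)$, together with units that carry $u$.

If $a_j$ is constant, the carrying units are $u_1,\dots,u_{n-1}$. Otherwise, choose a coordinate $u_i$ on which $a_j$ depends, and replace that one unit by the pair
$$a_j(u)_+,\qquad (-a_j(u))_+.$$
At most one member of the pair is active. Their difference is $a_j(u)$, from which $u_i$ is recovered affinely using the other coordinates. In both cases the layer has at most $n+3$ units, at most $n$ of them are active, and both $u$ and $d=a_j(u)_+$ are available.

The first layer can be formed from the input, since its state is $(0,0,t+1)$. Given layer $j$, the next carrying units can be formed because $u$ is available. The next state can be formed by Lemma 1, because $c_j$ is constant and the arguments in (2) are linear in $(P,N,R,d)$.

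Layer $J+1$ contains only the state at $s_J(u)$. Since $t\le s_J(u)$ and $g_u(s_J(u))=0$, the output $P-N$ equals $g_u(t)$. ∎

## 4 Function approximations and classification

**Theorem 2.** *Every continuous $f:K\to\mathbb R$ is a uniform limit of $n$-active networks of width at most $n+3$. Hence $k_{\min}(n,1)=n$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, fix $\varepsilon>0$. Extend $f$ continuously to $U\times[-1,2]$ so that it vanishes at $t=-1$ and $t=2$. Choose an integer $T$ such that, with $h=3/T$,
$$|f(u,t)-f(u,t')|\le\varepsilon\quad\text{whenever } |t-t'|\le2h.\tag{3}$$
Put $t_q=-1+qh$ for $0\le q\le T$.

Finite linear combinations of functions $a(u)_+$, with $a$ affine, are dense in $C(U)$ [11]. Choose such combinations $\varphi_q$ with $|\varphi_q(u)-f(u,t_q)|\le\varepsilon$ on $U$, taking $\varphi_0=\varphi_T=0$. For $n=1$ they are constants. Write
$$\varphi_q-\varphi_{q-1}=\sum_i c_{qi}\,(a_{qi})_+.$$
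Choose a large integer $r$ and a small $\kappa>0$ such that, on $U$,
$$\frac1r\sum_i|c_{qi}|(a_{qi})_+\le\varepsilon\quad\text{for all }q,\qquad\qquad \kappa\sum_{q,i}(a_{qi})_+\le h.\tag{4}$$

We now list the pieces for Lemma 2, in $T$ rounds. Round $q$ begins with a flat piece of length $h$. It continues with $r$ repetitions of a block, whose $i$th piece has length $(\kappa a_{qi}(u)/r)_+$ and slope $c_{qi}/\kappa$.

One block changes the height by exactly $(\varphi_q(u)-\varphi_{q-1}(u))/r$. So round $q$ starts at height $\varphi_{q-1}(u)$ and ends at height $\varphi_q(u)$. The last round ends at height $0$ and at a point not less than $2$. Lemma 2 therefore applies.

It remains to compare $g_u$ with $f$. By the second inequality in (4), all blocks together have length at most $h$. So round $q$ lies within $[t_{q-1},t_q+h]$. If $t\in[0,1]$ belongs to this round, (3) shows that both $\varphi_{q-1}(u)$ and $\varphi_q(u)$ are within $2\varepsilon$ of $f(u,t)$. By the first inequality in (4), $g_u(t)$ is within $\varepsilon$ of a convex combination of these two numbers. Hence $|g_u(t)-f(u,t)|\le3\varepsilon$. ∎

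**Remark 1.** Width $n$ is not enough [2]. Theorem 2 shows that this obstruction depends on using the same $n$ units for all inputs. It disappears when the input may select which $n$ of $n+3$ units are active.

The forest in [1] classifies a finite set and uses one tree for each category. The next statement allows arbitrary closed categories. Its bounds do not depend on their number, and they also hold between the categories.

**Corollary 2.** *For pairwise disjoint closed sets $C_1,\dots,C_J\subset K$, some $n$-active network of width at most $n+3$ outputs exactly $j$ on $C_j$ for every $j$.*

*Proof.* By Tietze's theorem, some continuous function equals $j$ on each $C_j$. Approximate it within $1/3$ by Theorem 2. Then use Corollary 1 to apply a piecewise linear function equal to $j$ on each interval $[j-1/3,j+1/3]$. ∎

## 5 Generalizations to several outputs

The minimum width is at least $m$. We show that the number of active units stays bounded as $m$ grows. Lemma 3 combines two known devices, the sparsemax normalization [12] and the computation of a convex piecewise linear function in width $n+1$ [13].

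**Lemma 3.** *For every $m$, each continuous $f:K\to\mathbb R^m$ is a uniform limit of $(n+1)$-active networks.*

*Proof.* Fix $\delta>0$. Take a finite set $V\subset K$, with at least $n+2$ points, such that every point of $K$ is within $\delta$ of $V$. For $v\in V$, define the affine function
$$\ell_v(x)=|x|^2-|x-v|^2+\beta_v,\qquad \beta_v\in[0,\delta^2].$$
Equality of $n+2$ of these functions imposes $n+1$ affine equations on $x\in\mathbb R^n$. For almost every choice of the $\beta_v$, none of these systems has a solution. Fix such a choice. By compactness, the largest and the $(n+2)$th largest of the values $\ell_v(x)$ differ by at least some $\gamma\in(0,\delta^2]$ throughout $K$.

Define
$$\tau(x)=\max_{\emptyset\ne S\subseteq V}\frac{\sum_{v\in S}\ell_v(x)-\gamma}{\#S},\qquad y_v(x)=(\ell_v(x)-\tau(x))_+.$$
For every $S$ we have $\sum_{v\in S}(\ell_v-\tau)\le\gamma$, with equality for some $S$. Maximizing over $S$ gives $\sum_vy_v=\gamma$.

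One-point sets $S$ give $\tau\ge\max_v\ell_v-\gamma$. Thus $y_v>0$ implies $\ell_v>\max_w\ell_w-\gamma$, which holds for at most $n+1$ points $v$. Comparison with the point of $V$ nearest to $x$ shows that each such $v$ has $|x-v|^2\le3\delta^2$. Therefore $\gamma^{-1}\sum_vy_vf(v)$ tends uniformly to $f$ as $\delta\to0$.

To build the network, write $\tau=\max(a_1,\dots,a_J)$ with $a_j$ affine, and put $z_j=\max_{i\le j}a_i-a_j$. Then $z_1=0$ and $z_{j+1}=(z_j+a_j-a_{j+1})_+$. Let layer $j$ consist of $x$ and $z_j$. In layer $J$, both $x$ and $\tau=a_J+z_J$ are available, so one more layer computes all the $y_v$. ∎

**Lemma 4.** *There is a continuous $f:K\to\mathbb R^{n+1}$ such that $\max_K|F-f|\ge1/2$ for every network $F$ whose last hidden layer has at most $n$ active units at each point of $K$.*

*Proof.* Let $f$ map $\partial K$ to a point $e$ of the unit sphere $S^n$ and induce a homeomorphism $K/\partial K\to S^n$. Suppose that $|F-f|\le\eta<1/2$ on $K$. Let $B$ be the closed ball of radius $\eta$ about $e$.

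Let $c$ be the output bias. Each vector $F(x)-c$ is a combination of at most $n$ columns of the output matrix. So $F(K)$ lies in a finite union $H$ of hyperplanes through $c$.

Choose a unit vector $v$ with $v\cdot c=0$ and $v\cdot e\le0$. Then choose $p\notin H$ so close to $v/2$ that $v\cdot p>\eta$ and $|p|<1-\eta$. Consider the ray
$$\Gamma=\{p+s(p-c):s\ge0\}.$$
It misses $H$, since a hyperplane containing $c$ and a point of $\Gamma$ would contain $p$. It misses $B$, since $v\cdot y>\eta$ on $\Gamma$ and $v\cdot y\le\eta$ on $B$.

The straight-line homotopy from $f$ to $F$ has norm at least $1-\eta$ and keeps $\partial K$ in $B$. So the two maps induce the same homomorphism
$$H_n(K,\partial K)\longrightarrow H_n(\mathbb R^{n+1}\setminus\{p\},B)\cong\mathbb Z.$$
For $f$ this is an isomorphism, because $p$ is inside the sphere. But $F$ factors through the pair $(\mathbb R^{n+1}\setminus\Gamma,B)$. The first space of this pair is star-shaped about $c$ and the second is a ball, so the pair has zero homology. This is a contradiction. ∎

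**Theorem 3.** *For all $n,m\ge1$ we have $n\le k_{\min}(n,m)\le n+1$. If $m>n$, then $k_{\min}(n,m)=n+1$.*

*Proof.* The first statement follows from Theorem 1 and Lemma 3. For the second, append zero coordinates to the map of Lemma 4, and apply that lemma to the first $n+1$ outputs of the network. ∎

**Remark 2.** For maps $[0,1]^8\to\mathbb R^8$, the minimum width is $16$ [6], whereas $9$ active units per layer are enough.

## 6 Approximation rates

The networks above may be very deep. We now allow more active units and ask what each layer can achieve.

Let $\mathcal E(n,k,L)$ be the supremum, over all $f:K\to\mathbb R$ with $|f(x)-f(y)|\le\|x-y\|_\infty$, of the uniform distance from $f$ to the $k$-active networks of depth at most $L$.

### 6.1 The upper bound

As in the Haar construction of [1], we attach a constant to each small hyperrectangle. We use the sawtooth functions of [14, 15] to locate the input, and Kolmogorov's $2n+1$ shifted grids [16] to handle the boundaries of the hyperrectangles.

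**Lemma 5.** *If $k\ge5n$ and $L\ge4$, then $\mathcal E(n,k,L)\le(2n+1)(2n/k)^{L-4}$.*

*Proof.* Put $b=\lfloor k/n\rfloor-1\ge k/(2n)$. For $t\in[0,1]$ and a positive integer $M$, define
$$\Lambda^M_j(t)=(1-|Mt-j|)_+\quad(0\le j\le M),\qquad s_M(t)=\operatorname{dist}(Mt,2\mathbb Z)=\sum_{j\text{ odd}}\Lambda_j^M(t).$$

*The first $L-3$ layers.* For each input coordinate $t$, layer $l$ contains the hats $\Lambda_j^M(t)$ with $M=b^{l-1}$, and the ramps $(bs_M(t)-i)_+$ for $0<i<b$. At most $n(b+1)\le k$ of these units are active. For $l=1$ they are formed directly from the input.

In layer $l$, every continuous function of $s_M$ that is linear between consecutive multiples of $1/b$ is available. This includes $\Lambda_i^b(s_M)$ and $s_{bM}=s_b(s_M)$, so the next ramps can be formed. The next hats are
$$\Lambda^{bM}_{bj}=\big(1-b(1-\Lambda_j^M)\big)_+,\qquad \Lambda^{bM}_{bj+i}=\big(\Lambda^b_{i'}(s_M)-b(1-\Lambda_j^M-\Lambda_{j+1}^M)\big)_+.$$
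Here $0<i<b$, and $i'$ equals $i$ for even $j$ and $b-i$ for odd $j$.

The first identity is immediate. The second holds on $[j/M,(j+1)/M]$, where the subtracted term vanishes. Elsewhere that term is at least $b\min(s_M,1-s_M)\ge\Lambda^b_{i'}(s_M)$, so both sides are zero.

*The last three layers.* Now let $M=b^{L-4}$. For $0\le q\le2n$, delete from $\{0,\dots,M\}$ the integers congruent to $q$ modulo $2n+1$. What remains consists of runs of at most $2n$ consecutive integers. A *$q$-box* is an $n$-tuple $B=(I_1,\dots,I_n)$ of these runs, labelled by $q$. Layer $L-2$ consists of the units
$$\phi_B(x)=\Big(\sum_{i=1}^n\sum_{j\in I_i}\Lambda_j^M(x_i)-n+1\Big)_+.$$

If $\phi_B>0$, then each inner sum is positive. So the set where $\phi_B>0$ has $\ell_\infty$-diameter at most $(2n+1)/M$, and at most one $q$-box is active for each $q$. Let $\Phi_q$ be the sum of $\phi_B$ over the $q$-boxes. At any $x$, at most $2n$ hats are positive. Some $q$ therefore deletes none of their indices, and for this $q$ we have $\Phi_q(x)=1$.

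Layer $L-1$ copies the $\phi_B$ and computes $z_q=(1-\Phi_0-\dots-\Phi_q)_+$. Since $z_{2n}=0$, at most $4n+1\le k$ of its units are active. Put $z_{-1}=1$. Layer $L$ computes, for each $q$-box $B$,
$$\psi_B=(\phi_B-\Phi_q+z_{q-1}-z_q)_+.$$
We have $0\le z_{q-1}-z_q\le\Phi_q$. Thus $\psi_B=z_{q-1}-z_q$ if $\phi_B>0$, and $\psi_B=0$ otherwise. At most $2n+1$ of the $\psi_B$ are active, and their sum telescopes to $1$.

Choose points $x_B$ with $\phi_B(x_B)>0$. The output $\sum_Bf(x_B)\psi_B$ has error at most $(2n+1)/M$. ∎

### 6.2 The lower bound

A $k$-active layer may have arbitrarily many hyperplanes, so counting its regions does not help. We show instead that one region is large.

We use the following standard facts [17, Section 5]. Let $Y$ be uniform on a convex body, and let $\eta$ be an affine function of $Y$ with mean $0$ and variance $1$. Then its density $\rho$ and its tail $G(s)=\Pr(\eta>s)$ are log-concave, and
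$$\rho\le1,\qquad\rho(0)\ge1/8,\qquad 1/e\le G(0)\le1-1/e.\tag{5}$$
In particular,
$$G(2s)\le G(s)^2/G(0)\le e\,G(s)^2\qquad(s\ge0).\tag{6}$$

**Lemma 6.** *Let $Q\subset\mathbb R^n$ be a convex body and let $k\ge n$. Suppose that, among finitely many affine functions, at most $k$ are positive at any point of $Q$. Then $Q$ contains a convex body of volume at least $(n/(10^4k))^n\operatorname{vol}Q$ on which none of them changes sign.*

*Proof.* Discard the constant functions, and let $H_i$ be the zero hyperplanes of the others. For a convex body $C$, let $p_i(C)$ be the fraction of its volume on the side of $H_i$ away from its centroid. If $H_i$ contains the centroid, take the smaller side.

By (5), $p_i(Q)$ is at most twice the fraction of $Q$ on which the $i$th function is positive. Hence $\sum_ip_i(Q)\le2k$.

Move the centroid of $Q$ to $0$. Put $\lambda=n/(106k)$ and $Q_z=(z+\lambda Q)/4$, which is contained in $Q$ for $z\in Q$. We claim that, for $Z$ uniform on $Q$,
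$$\mathbb E\,p_i(Q_Z)\le53\lambda\,p_i(Q).\tag{7}$$

Let $Y$ be an independent copy of $Z$. Write $H_i=\{\xi=s\}$, where $\xi$ is linear, $s\ge0$, $\eta=\xi(Y)$ has variance $1$, and $p:=p_i(Q)=G(s)$. The left side of (7) is the probability that $H_i$ separates $Z/4$ from $(Z+\lambda Y)/4$. This equals
$$\mathbb E\,|G(4s-\lambda\eta)-G(4s)|.$$

If $s\le1/6$, then (5) gives $p\ge1/e-1/6>1/5$. The expectation is at most $\lambda\mathbb E|\eta|\le\lambda\le5\lambda p$.

Now let $s>1/6$. For $y\ge2s$, log-concavity and (5) give $\rho\ge\min(\rho(0),\rho(y))\ge\rho(y)/8$ on $[s,2s]$. Hence $\rho(y)\le48p$, and the event $\lambda\eta\le2s$ contributes at most $48\lambda p$. By (6) and Chebyshev's inequality, the complementary event has probability
$$G(2s/\lambda)\le\min(ep^2,9\lambda^2)\le3\sqrt e\,\lambda p\le5\lambda p.$$
This proves (7).

Summing (7), we find a $z$ with $\sum_ip_i(Q_z)\le n$. Let $Q'$ be $Q_z$ shrunk by the factor $1/2$ about its centroid. By (6), $p_i(Q')\le e\,p_i(Q_z)^2$.

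A binary variable with probability $p$ has entropy at most $2\sqrt p$ bits. So the vector of signs at a uniform point of $Q'$ has entropy at most $2\sqrt e\,n<n\log_210$ bits. Some sign vector therefore has probability at least $10^{-n}$. The closure of its region in $Q'$ is convex and has volume at least
$$(\lambda/80)^n\operatorname{vol}Q=\big(n/(8480k)\big)^n\operatorname{vol}Q.\qquad∎$$

**Theorem 4.** *For $k\ge5n$ and $L\ge4$,*
$$\frac1{32n^3}\Big(\frac n{10^4k}\Big)^L\ \le\ \mathcal E(n,k,L)\ \le\ (2n+1)\Big(\frac{2n}k\Big)^{L-4}.$$
*The lower bound holds for all $k\ge n$ and $L\ge1$.*

*Proof.* The upper bound is Lemma 5. For the lower bound, put $\theta=(n/(10^4k))^L$ and
$$f(x)=\frac1{n\theta}\sum_{i=1}^n\operatorname{dist}(x_i,\theta\mathbb Z)^2.$$
This function satisfies the Lipschitz condition.

Let $F$ be $k$-active and of depth at most $L$. On a convex body where one layer is affine in $x$, the inputs of the next layer are affine too. Applying Lemma 6 layer by layer gives a convex body of volume at least $\theta^n$ on which $F$ is affine. Some coordinate varies by at least $\theta$ on this body, so it contains a segment of $\ell_\infty$-length exactly $\theta$.

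In the interior of this segment, each nonconstant coordinate meets $\theta(\mathbb Z+\frac12)$ at most once. So there is a subsegment $[y,y']$ with $|y-y'|\ge\theta/(n+1)$ on which $f(x)=|x-c|^2/(n\theta)$ for a fixed $c$. Then
$$f(y)+f(y')-2f\Big(\frac{y+y'}2\Big)=\frac{|y-y'|^2}{2n\theta}\ge\frac\theta{8n^3}.$$
The same expression vanishes for $F$. Hence the error at one of these three points is at least $\theta/(32n^3)$. ∎

**Corollary 3.** *For $0<\varepsilon\le(32n^3)^{-2}$, the least value of $kL$ with $\mathcal E(n,k,L)\le\varepsilon$ is $\Theta(n\log(1/\varepsilon))$, with absolute constants.*

*Proof.* For the upper bound, take $k=5n$. For the lower bound, the proof of Theorem 1 forces $k\ge n$. Theorem 4 then gives $\frac12\ln(1/\varepsilon)\le L\ln(10^4k/n)\le10kL/n$. ∎

**Remark 3.** These bounds count nonzero outputs. The networks of Lemmas 3 and 5 contain many inactive units, and no bound on the time needed to evaluate them is asserted.

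## 7 Summary

The $n$ active units per layer that a tree network uses on finite data are necessary and sufficient for uniform approximation of real-valued functions on the whole cube. One more active unit handles any number of outputs, and it is needed when there are more than $n$ of them. With $k\ge5n$ active units, the best Lipschitz error decays geometrically in the depth with a ratio of order $n/k$. Whether $k_{\min}(n,m)$ equals $n$ or $n+1$ for $2\le m\le n$ remains open.
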